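\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title[The information cost of decentralized abstractions]{The Worst-Case Information Cost of Decentralized Abstractions for Coupled Multi-Agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Raising the degree of decentralization of a multi-agent abstraction lengthens its time step, but each transition then depends on more agents. We determine how far the information used by an agent per unit time can be reduced. We consider single integrators with bounded Lipschitz couplings, bounded initial states and at most $D\ge2$ neighbors each. The abstraction must locate every agent at all times with the accuracy guaranteed by the abstractions of Boskos and Dimarogonas. If the ratio $R$ of the coupling bound to the input bound is large, the worst-case cost per agent is of order $\sqrt{\ln R}\,\exp\sqrt{2\ln D\ln R}$ bits per unit time, with constants that depend only on $D$, the dimension and the Lipschitz constants. The lower bound holds even for centralized controllers. It is attained by a decentralized abstraction with memory, in which distant agents are sampled less often. Memoryless abstractions with one sampling rate need $\exp((2+o(1))\sqrt{\ln D\ln R})$ cell readings in the first time unit, in the worst case and for the best degree of decentralization.
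\end{abstract}

\keywords{multi-agent systems, abstractions, data rates, metric entropy, lower bounds.}

\maketitle

\section{Introduction}

An abstraction replaces a control system by a discrete model whose transitions can be executed by the continuous dynamics, so that plans can be synthesized at the discrete level. In a large network one seeks a separate model for each agent. Since the agents are coupled, such a model has to be supplied with information about the rest of the network, and its usefulness depends on how much information this is.

Boskos and Dimarogonas \cite{BDejc} constructed individual models for agents whose dynamics are the sum of a coupling term bounded by $M$ and a free input bounded by $v_{\max}<M$. Every agent reads the cells of its neighbors once per time step. In \cite{BD} (see also \cite{BDsiam}) it reads the cells of all agents within graph distance $m$, the \emph{degree of decentralization}. With $R:=M/v_{\max}$, the conditions of \cite{BD} allow a time step of order $R^{-1/m}$. If each agent has $D$ neighbors, about $D^mR^{1/m}$ cells are therefore read per unit time. The best choice of $m$ brings this number from order $R$ down to order $\exp(2\sqrt{\ln D\ln R})$. These works, and the finite horizon version \cite{BDfin}, provide sufficient conditions. They lead one to ask whether better decompositions, controllers or encodings could reduce the cost much further, for instance to a power of $\ln R$.

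Minimal information rates have been studied extensively for estimation and invariance. Liberzon and Mitra \cite{LM} bound the rate needed for state estimation by a multiple of the state dimension, which here grows with the number of agents. Matveev, Proskurnikov, Pogromsky and Fridman \cite{MPPF} estimate the rate at which an entire network generates information, using arguments of small gain type. Kawan and Delvenne \cite{KD} characterize the rate that one subsystem must receive when dynamically uncoupled subsystems share an invariance objective. Our question concerns one agent inside a coupled network of arbitrary size, with no small gain or stability assumption. We are not aware of an earlier sharp bound in this setting.

We show that, for fixed $D\ge2$ and large $R$, the worst-case number of bits per unit time has the exact order
\begin{equation}\label{Phi}
\Phi(R):=\sqrt{\ln R}\;\exp\sqrt{2\ln D\,\ln R}.
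\end{equation}
Here the couplings are Lipschitz, the initial states are bounded, and, as in \cite{BD}, the discrete data must determine a tube with radius of order $v_{\max}$ that contains the agent at all times. The result has three parts.
\begin{itemize}
\item For each horizon there is a network on which every such abstraction costs at least a constant times $\Phi(R)$ per unit time, whatever its cells, time step, memory and controllers (Theorem \ref{thm:lower}). In particular, a polylogarithmic cost is impossible.
\item This order is attained by a decentralized abstraction that keeps half of the free input for planning. An agent at distance $k$ is sampled at a rate proportional to $D^{m-k}$, with $m\approx\sqrt{2\log_DR}$ (Theorem \ref{thm:upper}).
\item Within the memoryless single rate format of \cite{BD}, the number $\exp(2\sqrt{\ln D\ln R})$ of cell readings cannot be reduced by more than a factor of order $\sqrt{\ln R}$ (Proposition \ref{prop:single}).
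\end{itemize}
For zero inputs, the same bounds give the worst-case order of the Kolmogorov entropy \cite{KT} of the trajectories of one node in a network of Lipschitz differential equations.

The hard network is a tree of multiplexers. At its $k$-th level, $D$ pulse trains are interleaved into one train of frequency $D^k$. An integrator can do this at the price of a factor $D^{-k}$ in amplitude. After $m$ levels the frequency is $D^m$ and the amplitude is about $D^{-m^2/2}$. The inputs cannot erase the pulses as long as this amplitude is well above $1/R$, which explains the exponential in \eqref{Phi}.

Several tools are borrowed. The three term feedback law is that of \cite{BD}, saturated as in \cite{BDfin}. Quantizing relative to a prediction is standard in estimation under data rate constraints \cite{LM}, and transmitting residues is an elementary form of coding with side information \cite{WZ}. Different step sizes for different components are classical in numerical integration \cite{GW}. Clocks and rounding maps are used for computing with differential equations in \cite{Br}.

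Section 2 fixes the notation and the class of systems. Section 3 defines the cost of an abstraction and states the main theorem. The multirate abstraction is designed in Section 4 and the lower bound is proved in Section 5. Section 6 treats single rate abstractions, and Section 7 contains concluding remarks.

\section{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $B(x;r)$ for the closed ball in $\R^n$ with center $x$ and radius $r$, and $B(r):=B(0;r)$. The projection onto $B(r)$ is denoted by $\sat_r$.

The agents form a finite set $\N$, and each $i\in\N$ has a set of neighbors $\N_i\subset\N\setminus\{i\}$. The network graph has an edge from $\ell$ to $i$ when $\ell\in\N_i$. Let $\N_i^k$ be the set of agents whose shortest path to $i$ has length $k$, and let $\bar\N_i^m:=\bigcup_{k=0}^m\N_i^k$. Their cardinalities are $N_i^k$ and $\bar N_i^m$. We fix an integer $D\ge2$ and assume that no agent has more than $D$ neighbors, so that $N_i^k\le D^k$.

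The dynamics are
\begin{equation}\label{system}
\dot x_i=f_i(x_i,\bx_j)+v_i,\qquad x_i\in\R^n,\quad i\in\N,
\end{equation}
where $\bx_j$ stacks the states of the neighbors of $i$. As in \cite{BD}, we assume that $|f_i|\le M$ and that $f_i$ is globally Lipschitz, with constant $L_1>0$ in $\bx_j$ and constant $L_2>0$ in $x_i$. The inputs are measurable and bounded by $v_{\max}$. In order to count initial conditions, we take them in $B(M/L_1)$.

We measure time in units of $1/L_1$ and length in units of $M/L_1$. Thus, from now on,
\begin{equation}\label{normal}
M=L_1=1,\qquad |x_i(0)|\le1,\qquad |v_i|\le\eps:=1/R,
\end{equation}
and $L_2$ stands for the ratio of the original Lipschitz constants. With $\Lambda:=\sqrt D+L_2$ we have
\begin{equation}\label{lip}
|f_i(x_i,\bx_j)-f_i(\tilde x_i,\tilde\bx_j)|\le\Lambda\max_{\ell\in\bar\N_i^1}|x_\ell-\tilde x_\ell|.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $n$, $D$ and $L_2$, and may change from line to line.

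\section{Abstractions and Their Information Cost}

For the lower bound we retain only one feature of an abstraction: the discrete data of an agent determine a reference curve, near which the agent stays.

\begin{dfn}\label{dfn:tube}
Let $\eps\ge0$ and $\rho,T>0$. A \emph{tube abstraction} of \eqref{system} with accuracy $\rho$ on $[0,T]$ consists of
\begin{itemize}
\item a choice of inputs bounded by $\eps$, for each initial state in $B(1)^{\N}$;
\item a family $\mathcal C_i$ of curves $[0,T]\to\R^n$, not necessarily continuous, for each agent $i$.
\end{itemize}
It is required that for each of the resulting solutions and each $i$, some $\chi\in\mathcal C_i$ satisfies $|x_i(t)-\chi(t)|\le\rho$ for all $t\in[0,T]$. The \emph{cost} of the abstraction is $\max_i\log_2\#\mathcal C_i$. We denote by $H(\eps,\rho,T)$ the supremum, over all systems of Section 2, of the least cost of a tube abstraction. $\triangleleft$
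\end{dfn}

The inputs and the selected curve may depend on the exact state of the whole network, with no restriction on how they are computed.

\begin{rem}\label{rem:source}
The abstractions in \cite[Theorems 5.1 and 5.5]{BD} give tube abstractions with $\rho=\eps$, under any rule for selecting successor cells. Indeed, an action of agent $i$ is the tuple of cells occupied by $\bar\N_i^m$, and it determines a reference trajectory for the next step. The Consistency Condition of \cite{BD}, with the function $\beta$ chosen there, keeps the agent within $\max\{d_{\max}/2,\bar\lambda\eps\,\delta t\}$ of this trajectory. Here $d_{\max}$ is the cell diameter, $\delta t$ is the time step, and $\bar\lambda$ bounds the share of the input used for planning. On a graph with at least one edge, the hypotheses of both theorems imply $d_{\max}\le2\eps$ and $\bar\lambda\,\delta t\le1$. A lower bound on the cost is therefore a lower bound on the logarithm of the number of action sequences that actually occur for some agent.
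\end{rem}

We can now state the main result, with $\Phi$ as in \eqref{Phi}.

\begin{thm}\label{thm:main}
There exist $c,C,\rho_0>0$, depending only on $n$, $D$ and $L_2$, such that for all $0<\rho\le\rho_0$, $0\le\eps\le\rho$ and $T\ge1$,
\[
c\,T\,\Phi(1/\rho)\le H(\eps,\rho,T)\le C\,T\,\Phi(1/\rho).
\]
\end{thm}

The setting of \cite{BD} corresponds to $\rho=\eps=1/R$. For $\eps=0$, the theorem gives the worst-case $\rho$-entropy, in the uniform norm, of the uncontrolled trajectories of one agent.

\section{Design of a Multirate Abstraction}

In this section we prove the upper bound, and we show that it is attained by a causal and decentralized model that is suitable for planning. Let $R=1/\eps\ge2$. Choose a degree of decentralization $m$ and positive integers $\nu_1,\ldots,\nu_m$, each dividing $\nu_1$, such that
\begin{equation}\label{rates}
\nu_1\nu_2\cdots\nu_m\ge4R.
\end{equation}
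In particular, $\nu_1\ge2$. Define the sampling periods and the tolerances
\[
\tau_k:=\frac1{10\Lambda\nu_k}\quad(1\le k\le m),\qquad
a_k:=\frac{\eps}{4\Lambda}\,\nu_1\cdots\nu_{k-1}\quad(1\le k\le m+1).
\]
The tolerances are nondecreasing, and for $1\le k\le m$ we have
\begin{equation}\label{relations}
\Lambda a_{k+1}\tau_k=\frac{a_k}{10},\qquad \eps\le2\Lambda a_{k+1},\qquad \Lambda a_{m+1}\ge1.
\end{equation}
The time step and the cell diameter are
\[
\delta t:=\tau_1,\qquad d_{\max}:=\frac{\eps\,\delta t}2=\frac{a_1}{5\nu_1}.
\]
The cells are the cubes $S_l:=(d_{\max}/\sqrt n)(l+[0,1)^n)$, $l\in\Z^n$, and $z_l$ is the center of $S_l$. We call the cube $(a_k/\sqrt n)(l+[0,1)^n)$ the \emph{$k$-block} with index $l$. Every block is a union of cells, and every $\tau_k$ is a multiple of $\delta t$.

Fix an agent $i$. The agents in $\N_i^k$, $1\le k\le m$, are said to have \emph{rank} $k$, and $i$ itself is given rank $1$. Agent $i$ maintains a right continuous estimate $\hat x_\ell$ of each $\ell\in\bar\N_i^m$. If $\ell$ has rank $k$, then at the times $0,\tau_k,2\tau_k,\ldots$ this estimate is reset to the center of the $k$-block that contains $x_\ell$. Between resets it obeys
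\begin{equation}\label{observer}
\dot{\hat x}_\ell=f_\ell(\hat x_\ell,\hat\bx_{j(\ell)})\quad\text{if }k<m,\qquad
\dot{\hat x}_\ell=0\quad\text{if }k=m,
\end{equation}
where $\hat\bx_{j(\ell)}$ stacks the estimates of the neighbors of $\ell$. For $k<m$ these neighbors have rank at most $k+1$, so \eqref{observer} is well defined. The \emph{report} of $\ell$ at a positive reset time is the index of its $k$-block, reduced coordinatewise modulo $K_n:=\lceil2\sqrt n\rceil+1$. It depends only on the current cell of $\ell$ and takes at most $K_n^n$ values.

\begin{lemma}\label{lem:observer}
Assume that all inputs are bounded by $\eps$.

\noindent\textit{(i)} If $\ell$ has rank $k$, then $|x_\ell(t)-\hat x_\ell(t)|\le a_k$ for all $t\ge0$.

\noindent\textit{(ii)} The estimates on $[0,t]$ are determined by the initial blocks of the agents in $\bar\N_i^m$ and their reports in $(0,t]$.
\end{lemma}

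\begin{proof}
Suppose that all bounds of Part (i) hold on $[0,t)$, which is vacuous for $t=0$. On this interval the error of an agent of rank $k$ changes between resets with speed at most $\Lambda a_{k+1}+\eps\le3\Lambda a_{k+1}$. For $k<m$ this follows from \eqref{lip}, and for $k=m$ from $|f_\ell|\le1\le\Lambda a_{m+1}$. A reset leaves an error of at most $a_k/2$. By \eqref{relations}, the error at time $t$ is thus at most $a_k/2+3a_k/10<a_k$. Right continuity extends all bounds beyond $t$. Hence there is no largest such $t$, and Part (i) follows.

For Part (ii), consider a reset time $t>0$ and assume that the estimates are known on $[0,t)$. By Part (i), $|x_\ell(t)-\hat x_\ell(t^-)|\le a_k$. Each coordinate of $\sqrt n\,x_\ell(t)/a_k$ therefore lies in a known interval of length $2\sqrt n$. Its integer part is one of at most $K_n$ known consecutive integers, and is determined by its residue. We conclude by induction over the reset times.
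\end{proof}

We next select the rates so that all ranks obey the same bound on their number of reports.

\begin{lemma}\label{lem:count}
Let $m$ be the least positive integer with $D^{m(m-1)/2}\ge4R$, and let $\nu_k:=D^{m-k}$. Then \eqref{rates} holds. For $T\ge1$, the initial cell of $i$, the initial blocks and the reports in $(0,T]$ can be written with at most $CT\Phi(R)$ bits. Moreover, $1/\delta t\le C\Phi(R)$.
\end{lemma}

\begin{proof}
The product of the rates is $D^{m(m-1)/2}$. Minimality of $m$ gives $(m-2)^2<2\log_D(4R)$, so $m\le\sqrt{2\log_DR}+C$ and $mD^m\le C\Phi(R)$. This also bounds $1/\delta t=10\Lambda D^{m-1}$. The number of reports, including those of $i$, is at most
\[
10\Lambda T\Big(\nu_1+\sum_{k=1}^mN_i^k\nu_k\Big)\le10\Lambda T(m+1)D^m.
\]
At most $(2\sqrt n/a_k+2)^n$ of the $k$-blocks meet $B(1)$, and
\[
1/a_k=\nu_k\cdots\nu_m/a_{m+1}\le\Lambda D^{(m-k)^2}.
\]
The initial blocks thus require at most $C\sum_{k=1}^mD^k(1+(m-k)^2)\le CD^m$ bits. Since $1/d_{\max}=5\nu_1/a_1$, the initial cell requires at most $Cm^2$ bits.
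\end{proof}

The two lemmas prove the upper bound in Theorem \ref{thm:main}. Indeed, apply them with $R=1/\rho$, use zero inputs, and let $\mathcal C_i$ consist of the possible curves $\hat x_i$. The accuracy is $a_1\le\rho$.

We turn to the transitions. At a sampling instant $t_0$, agent $i$ knows its cell $S_{l_i}$. By Lemma \ref{lem:observer} and \eqref{observer}, it also knows its estimates on $[t_0,t_0+\delta t)$. Its reference trajectory for this step is
\[
\chi_i(t):=z_{l_i}+\int_{t_0}^tf_i(\hat x_i(s),\hat\bx_j(s))\,ds,\qquad t\in[t_0,t_0+\delta t].
\]
A state of its transition system consists of its cell and the record of earlier cells, blocks and reports. An action consists of the data arriving at $t_0$. The admissible successor cells form the nonempty set
\begin{equation}\label{post}
{\rm Post}_i:=\{l\in\Z^n:S_l\cap B(\chi_i(t_0+\delta t);\eps\,\delta t/2)\ne\emptyset\}.
\end{equation}

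\begin{thm}\label{thm:upper}
Let $R\ge2$ and assume \eqref{rates}. At every sampling instant, let each agent select an arbitrary cell from \eqref{post}. Then there are feedback laws bounded by $\eps$ that bring all agents to their selected cells in time $\delta t$ and guarantee $|x_i-\chi_i|\le\eps\,\delta t/2$ throughout the step. The law of agent $i$ uses only its discrete data, its own state and the states of its neighbors. With the rates of Lemma \ref{lem:count}, every selection rule yields a tube abstraction with accuracy $\eps$ and cost at most $CT\Phi(R)$, for all $T\ge1$.
\end{thm}

\begin{proof}
By \eqref{post}, there is $w_i\in B(\eps/2)$ such that $\chi_i(t_0+\delta t)+\delta t\,w_i$ belongs to the selected cell. We apply $v_i=\sat_\eps(k_i)$, where
\[
k_i:=f_i(\hat x_i,\hat\bx_j)-f_i(x_i,\bx_j)+\frac{z_{l_i}-x_i(t_0)}{\delta t}+w_i.
\]
The closed loop is well defined step by step, and its inputs are bounded by $\eps$, so Lemma \ref{lem:observer} applies. Since $i$ and its neighbors have rank $1$, we obtain
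\[
|k_i|\le\Lambda a_1+\frac{d_{\max}}{2\delta t}+\frac\eps2=\frac\eps4+\frac\eps4+\frac\eps2=\eps.
\]
The saturation is therefore inactive, and integration gives
\[
x_i(t_0+s)=\chi_i(t_0+s)+\Big(1-\frac s{\delta t}\Big)(x_i(t_0)-z_{l_i})+sw_i,\qquad s\in[0,\delta t].
\]
This proves the claims about the final cell and the tube.

The concatenated reference trajectory is determined by the data in Lemma \ref{lem:count} and the successive cells of $i$. The ball in \eqref{post} has radius $d_{\max}$, so it meets at most $K_n^n$ cells. The choices of $i$ thus add at most $CT/\delta t\le CT\Phi(R)$ bits.
\end{proof}

\begin{rem}
As in \cite{BD}, discrete data arrive without delay, agent $i$ knows the dynamics of $\bar\N_i^m$, and the continuous measurements used by the feedback law are not part of the discrete model. The choice $\nu_k=2$, $m=\lceil\log_2(4R)\rceil$ also satisfies \eqref{rates}, and after initialization it uses at most $C\bar N_i^m$ bits per unit time. This is polylogarithmic in $R$ on graphs of polynomial growth, so the lower bound must exploit rapidly growing neighborhoods.
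\end{rem}

\section{A Network with No Cheaper Abstraction}

We first construct a network of scalar agents whose bounds and Lipschitz constants depend only on $D$. A change of time scale will then give \eqref{normal}. The network stores a message in its initial state, and one agent displays the message in its trajectory regardless of the inputs.

\subsection{The signals}
Fix smooth functions $\psi,\phi:\R\to[0,1]$ with
\[
\psi=1\text{ on }[-\tfrac18,\tfrac18],\quad \psi=0\text{ off }(-\tfrac16,\tfrac16),\quad
\phi=1\text{ on }[-\tfrac16,\tfrac16],\quad \phi=0\text{ off }(-\tfrac14,\tfrac14),
\]
and let $\Gamma\ge1$ bound the absolute values of their first two derivatives. Given integers $m\ge4$ and $q\ge0$, define for each \emph{level} $k\in\{-q,\ldots,m\}$ a period and an amplitude by
\[
h_k:=D^{-k},\qquad
A_k:=\begin{cases}1,&k\le0,\\ h_kA_{k-1}=D^{-k(k+1)/2},&k\ge1.\end{cases}
\]
A \emph{message} is a sequence $(s_p)_{p\in\Z}$ of period $D^{m+q}$ with values in
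\[
\Sigma:=\{0,2^{-m},2\cdot2^{-m},\ldots,1-2^{-m}\}.
\]
Put $\theta_p:=ph_m$. A \emph{class of level $k$} is a residue class $P\subset\Z$ modulo $D^{m-k}$. The points $\theta_p$, $p\in P$, form an arithmetic progression with difference $h_k$. If $k>-q$, then $P$ is the disjoint union of $D$ classes of level $k-1$, called its \emph{children}.

For $\pi\in\{\psi,\phi\}$, a class $P$ of level $k$ and a subset $P'\subset P$, let
\[
y_P^\pi(\theta):=A_k\sum_{p\in P}s_p\,\pi\Big(\frac{\theta-\theta_p}{h_k}\Big),\qquad
g_{k,P'}^\pi(\theta):=\sum_{p\in P'}\Big(\pi+\frac{\pi'}{h_k}\Big)\Big(\frac{\theta-\theta_p}{h_k}\Big).
\]
The terms of each sum have disjoint supports. Since $A_k\le h_k$, we have
\begin{equation}\label{signalbounds}
0\le y_P^\pi\le A_k,\qquad|(y_P^\pi)'|\le\Gamma.
\end{equation}
The functions $g_{k,P'}^\pi$ do not depend on the message. Finally, let $Q:\R\to[0,1]$ be a $2$-Lipschitz staircase function with
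\begin{equation}\label{staircase}
Q(z)=s\qquad\text{whenever }s\in\Sigma\text{ and }|z-s|\le2^{-m-2}.
\end{equation}

\subsection{The agents}
One agent is a \emph{clock}. It has no neighbors, and its state obeys $\dot\theta=1+v_0$. Every other agent obeys
\begin{equation}\label{follower}
\dot x=1+\sat_{\Gamma+1}(F-x)+v,
\end{equation}
and is associated with a \emph{signal} $y$, the intention being that $x\approx\theta+y(\theta)$. There are three types.

\smallskip
\noindent\textit{Latches.} Each class $P$ of level $-q$ has a latch, whose only neighbor is the clock. Its signal is the constant $s_p$, $p\in P$, and
\[
F:=\theta+Q(x-\theta).
\]

\noindent\textit{Repeaters.} Each class $P$ of level $k\le0$ has a repeater, with signal $y_P^\psi$. Its neighbors are the clock and a \emph{source} with state $\xi$. The source is the latch of $P$ if $k=-q$, and the multiplexer of $P$ otherwise. We set
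\[
F:=\theta+g_{k,P}^\psi(\theta)\,Q(\xi-\theta).
\]

\noindent\textit{Multiplexers.} Each class $P$ of level $k>-q$ has a multiplexer, with signal $y_P^\phi$. For each child $P'$ it has one neighbor, with state $\xi_{P'}$. This neighbor is the repeater of $P'$ if $k\le1$, and the multiplexer of $P'$ if $k\ge2$. With $\mu:=\min_{P'}\xi_{P'}$, we set
\[
F:=\mu+\frac{A_k}{A_{k-1}}\sum_{P'}g_{k,P'}^\phi(\mu)\,\min\{\xi_{P'}-\mu,A_{k-1}\}.
\]

The multiplexer of level $m$ is the \emph{root}. Every agent has at most $D$ neighbors, and the vector field does not depend on the message. A multiplexer has no spare edge for the clock, and recovers the time from $\mu$ instead. The levels $k\le0$ deliver long messages without accumulating errors, while the levels $k\ge1$ raise the frequency to $D^m$.

\begin{lemma}\label{lem:lip}
All the functions $F$ are globally Lipschitz for the maximum norm, with constant $G:=1+4\Gamma D^2$.
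\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

The next lemma shows that the intended motions are compatible with \eqref{follower}.

\begin{lemma}\label{lem:identity}
Let $\theta\in\R$. An agent with signal $y$ has $F=\theta+y(\theta)+y'(\theta)$ in each of the following cases.

\noindent\textit{(i)} It is a latch, and $|x-\theta-y(\theta)|\le2^{-m-2}$.

\noindent\textit{(ii)} It is a repeater, and $|\xi-\theta-\bar y(\theta)|\le2^{-m-2}$, where $\bar y$ is the signal of its source.

\noindent\textit{(iii)} It is a multiplexer, and $\xi_{P'}=\theta+y_{P'}(\theta)$ for all children $P'$, where $y_{P'}$ is the signal of the corresponding neighbor.
\end{lemma}

\begin{proof}
Case (i) follows from \eqref{staircase}. In Case (ii), the term of $g_{k,P}^\psi(\theta)$ with index $p$ vanishes unless $|\theta-\theta_p|<h_k/6$. For such $\theta$ we have $\bar y(\theta)=s_p$, and hence $Q(\xi-\theta)=s_p$. Summing over $p$ gives the claim.

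In Case (iii), choose $p\in P$ with $|\theta_p-\theta-h_{k-1}/2|\le h_k/2$, and let $P'$ be the child that contains $p$. Since $h_k\le h_{k-1}/2$, the distance from $\theta$ to $\theta_p+h_{k-1}\Z$ is at least $h_{k-1}/4$. Thus $y_{P'}(\theta)=0$. All signals are nonnegative, so $\mu=\theta$, and by \eqref{signalbounds} the minimum inside the sum equals $y_{P'}(\theta)$ for every child $P'$. The term of $g_{k,P'}^\phi(\theta)$ with index $p$ vanishes unless $|\theta-\theta_p|<h_k/4\le h_{k-1}/8$, and for such $\theta$ we have $y_{P'}(\theta)=A_{k-1}s_p$. Therefore
\[
F=\theta+A_k\sum_{p\in P}s_p\Big(\phi+\frac{\phi'}{h_k}\Big)\Big(\frac{\theta-\theta_p}{h_k}\Big)=\theta+y(\theta)+y'(\theta).\qedhere
\]
\end{proof}

\subsection{The inputs cannot hide the message}
Let $\omega>0$ satisfy
\begin{equation}\label{small}
E:=(G+1)^m\eta\le\frac{2^{-m}A_m}{10},\qquad\text{where }\eta:=(\Gamma+2)\omega.
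\end{equation}
A \emph{run} of a message is a solution with inputs bounded by $\omega$, with $\theta(0)=0$, and with $x(0)=y(0)$ for every other agent. All these initial states lie in $[0,1]$.

\begin{lemma}\label{lem:track}
In every run, the root satisfies $|x(t)-\theta(t)-y(\theta(t))|\le E$ for all $t\ge0$.
\end{lemma}

\begin{proof}
For any agent other than the clock, let $e:=x-\theta-y(\theta)$ and $\Delta:=F-\theta-y(\theta)-y'(\theta)$. Then $e(0)=0$ and, almost everywhere,
\[
\dot e=\sat_{\Gamma+1}(y'(\theta)+\Delta-e)-y'(\theta)+\big[v-(1+y'(\theta))v_0\big].
\]
By \eqref{signalbounds}, the bracket has absolute value at most $\eta\le1$. We claim that
\begin{equation}\label{iss}
|\Delta|\le\bar\Delta\text{ on }[0,t]\quad\Longrightarrow\quad|e|\le\bar\Delta+\eta\text{ on }[0,t].
\end{equation}
Indeed, when $e>\bar\Delta+\eta$, the argument of the saturation is smaller than $y'(\theta)-\eta\in[-\Gamma-1,\Gamma+1]$, so $\dot e\le0$. The case $e<-\bar\Delta-\eta$ is symmetric.

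By \eqref{small} we have $(G+1)\eta\le2^{-m-2}$. For a latch, $\Delta=0$ as long as $|e|\le2^{-m-2}$. Thus \eqref{iss} and continuity give $|e|\le\eta$ for all times. A repeater whose source has error at most $(G+1)\eta$ has $\Delta=0$ by Lemma \ref{lem:identity}(ii), and hence has error at most $\eta$. A multiplexer whose neighbors have errors at most $\bar e$ has $|\Delta|\le G\bar e$ by Lemmas \ref{lem:lip} and \ref{lem:identity}(iii), and hence has error at most $G\bar e+\eta$.

Induction from level $-q$ now shows that all repeaters have error at most $\eta$, and that the multiplexers of levels $k\le1$ have error at most $(G+1)\eta$. Continuing upward, the error at level $k\ge1$ is at most $(G+1)^k\eta$.
\end{proof}

Over a long horizon the inputs can shift the clock by many pulses. The following lemma shows that this does not make different messages look alike.

\begin{lemma}\label{lem:separate}
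Consider runs of two messages $(s_p)$ and $(\tilde s_p)$ whose roots stay within $2\omega$ of each other on $[0,T']$. Then $s_p=\tilde s_p$ for $1\le p\le T'D^m/2$.
\end{lemma}

\begin{proof}
Let $\theta,\tilde\theta$ be the clocks and $y,\tilde y$ the signals of the roots. Since $\omega<E$, Lemma \ref{lem:track} gives
\begin{equation}\label{close}
|\theta+y(\theta)-\tilde\theta-\tilde y(\tilde\theta)|\le4E\quad\text{on }[0,T'].
\end{equation}
As $m\ge4$, we have $A_{m-1}\le2^{-6}$, and it follows that
\begin{equation}\label{clocks}
|\theta-\tilde\theta|\le A_m+4E\le2A_{m-1}h_m\le h_m/8\quad\text{on }[0,T'].
\end{equation}
Let $1\le p\le T'D^m/2$. Since $\dot\theta\ge1/2$, there are times $t_1<t_2\le T'$ with $\theta(t_1)=\theta_p-h_m/2$, $\theta(t_2)=\theta_p$ and $t_2-t_1\le1$. At $t_1$ both signals vanish by \eqref{clocks}, so \eqref{close} yields $|\theta(t_1)-\tilde\theta(t_1)|\le4E$. Consequently, $|\theta(t_2)-\tilde\theta(t_2)|\le4E+2\omega<6E$. At $t_2$ the signals equal $A_ms_p$ and $A_m\tilde s_p$, again by \eqref{clocks}. From \eqref{close} and \eqref{small} we obtain
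\[
A_m|s_p-\tilde s_p|<10E\le2^{-m}A_m.
\]
Both symbols belong to $\Sigma$, so they coincide.
\end{proof}

We now prove the lower bound, which completes the proof of Theorem \ref{thm:main}.

\begin{thm}\label{thm:lower}
There exist $c,\rho_0>0$, depending only on $D$ and $L_2$, with the following property. For all $n\ge1$, $0<\rho\le\rho_0$ and $T\ge1$, there is a system as in Section 2 for which every tube abstraction with accuracy $\rho$ on $[0,T]$ and input bound $\eps\le\rho$ has cost at least $cT\Phi(1/\rho)$.
\end{thm}

\begin{proof}
\textit{STEP 1: Normalization.} The right hand sides constructed above are bounded by $\Gamma+2\le G+1$ and are $(G+1)$-Lipschitz for the maximum norm. Multiply them by $b:=\min\{1,L_2\}/(G+1)$. If $n>1$, let them act on the first coordinates, and give the other coordinates zero drift. The resulting system satisfies the assumptions of Section 2. In the time variable $bt$, the first coordinates of its solutions solve the original network on $[0,bT]$, with inputs bounded by $\omega:=\rho/b\ge\rho$.

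\textit{STEP 2: Choice of the parameters.} Let $K:=20(\Gamma+2)(G+1)\sqrt D/b$. Condition \eqref{small} holds whenever $\rho\le K^{-m}D^{-m^2/2}$. This is the case for
\[
m:=\Big\lfloor\sqrt{2\log_D(1/\rho)}-\log_DK\Big\rfloor,
\]
because $m^2/2+m\log_DK\le(m+\log_DK)^2/2\le\log_D(1/\rho)$. For small $\rho_0$ we have $m\ge4$, $bD^m\ge2$ and $mD^m\ge c\,\Phi(1/\rho)$. Choose $q$ with $D^q\ge T$.

\textit{STEP 3: Counting.} Let $J:=\lfloor bTD^m/2\rfloor$. Since $J\le D^{m+q}$, there are $2^{mJ}$ messages with pairwise different words $(s_1,\ldots,s_J)$. A tube abstraction assigns inputs to the initial state of each of them, and thereby produces a run. If one curve served the root in two of these runs, the roots would stay within $2\rho\le2\omega$ of each other, contradicting Lemma \ref{lem:separate} with $T'=bT$. The cost is therefore at least $mJ\ge bTmD^m/4\ge cT\Phi(1/\rho)$.
\end{proof}

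The clock is a neighbor of many agents, which the model of \cite{BD} permits. On moderately long horizons this feature can be removed.

\begin{corollary}
For $1\le T\le\exp\sqrt{\ln(1/\rho)}$, Theorem \ref{thm:lower} holds, with smaller $c$ and $\rho_0$, for a system whose graph is a tree directed toward its root.
\end{corollary}

\begin{proof}
Give each latch and each repeater a private clock started at $0$. The graph becomes such a tree. In the rescaled time $t\in[0,bT]$, every private clock is within $\omega T$ of $t$. Replacing its state by $t$ changes the right hand side of \eqref{follower} by at most $G\omega T$, and this change can be absorbed in the input. Hence the remaining agents perform a run of the original network, with $\theta(t)=t$ and input bound $(1+GT)\omega$. We can thus repeat the proof with $\rho':=(1+GT)\rho$ in place of $\rho$. The bound on $T$ gives $\sqrt{\ln(1/\rho')}\ge\sqrt{\ln(1/\rho)}-C$ for small $\rho$, so $\Phi(1/\rho')\ge c\,\Phi(1/\rho)$.
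\end{proof}

\section{Comparison with Single Rate Abstractions}

We call a tube abstraction a \emph{single rate abstraction} of degree $m$ and step $\delta t$ if, at every multiple of $\delta t$, each agent $i$ reads the cells of all agents in $\bar\N_i^m$, and these cells alone determine its reference curve until the next reading. Agent $i$ then reads $\bar N_i^m\lceil1/\delta t\rceil$ cells during $[0,1)$. By Remark \ref{rem:source}, the abstractions of \cite{BD} are of this kind.

We use the following case of \cite[Theorem 5.1]{BD}, in which half of the input is kept for planning. Let $N_{\max}\ge1$ be the largest number of neighbors, let $\bar c\in(0,1)$, and put
\[
\bar t:=\sup\{t>0:e^{L_2t}-1-L_2t<\bar cL_2^2t/\sqrt{N_{\max}}\}.
\]
Then the discretization of degree $m$ is well posed for sufficiently small cells, provided that
\begin{equation}\label{sourcestep}
\delta t<\min\Big\{\bar t,\ \frac{\eps}{\sqrt{N_{\max}}(2\bar c^{\,m-1}+\eps)+L_2\eps}\Big\}.
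\end{equation}

\begin{prop}\label{prop:single}
Let $R\ge6$, $T\ge1$ and $\rho=\eps=1/R$, and put $\Psi(R):=\exp(2\sqrt{\ln D\ln R})$.

\noindent\textit{(i)} Every system has a single rate abstraction in which each agent reads at most $C\Psi(R)$ cells during $[0,1)$.

\noindent\textit{(ii)} There is a system for which, in every single rate abstraction, some agent reads at least $c\Psi(R)/\sqrt{\ln R}$ cells during $[0,1)$.
\end{prop}

\begin{proof}
For Part (i), we may assume that $N_{\max}\ge1$, by adjoining if necessary a separate pair of agents with one edge. Take $\bar c:=R^{-1/m}$, so that $\bar c^{\,m-1}=\eps/\bar c$. Since $e^z-1-z\le z^2$ on $[0,1]$, we have $\bar t\ge\bar c/\Lambda$. The second term in \eqref{sourcestep} is at least $\bar c/(3\Lambda)$. Thus $\delta t:=\bar c/(4\Lambda)$ is admissible, and at most $CD^mR^{1/m}$ cells are read. Now choose $m:=\lceil\sqrt{\log_DR}\rceil$.

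For Part (ii), take the complete $D$-ary tree of depth $J:=\lceil2\sqrt{\log_DR}\rceil$, directed toward its root $i_0$, and a branch $i_0,i_1,\ldots,i_J$. We use only first coordinates. Let $f_{i_k}:=\sat_1(x_{i_{k+1}})$ for $k<J$, and let all other couplings vanish. If $m\ge J$, the root reads at least $D^J\ge\Psi(R)$ cells.

If $m<J$, consider the two initial states in which $x_{i_{m+1}}(0)=\alpha\in\{0,1/6\}$ and all other agents are at $0$. By Gronwall's inequality, all states have absolute value at most $(1/6+\eps)\exp(1)<1$ on $[0,1]$. The dynamics are therefore linear, and
\[
\Big|x_{i_0}(t)-\frac{\alpha\,t^{m+1}}{(m+1)!}\Big|\le\eps\sum_{k\ge1}\frac{t^k}{k!}\le2\eps,\qquad t\in[0,1].
\]
The root has the same reference curve during the first step for both initial states. Its two positions at $t_*:=\min\{\delta t,1\}$ thus differ by at most $2\eps$. Hence $t_*^{m+1}\le36(m+1)!/R$, which gives $t_*\le36JR^{-1/(m+1)}$. The number of cells read by the root is at least
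\[
\frac{D^m}{t_*}\ge\frac{D^{m+1}R^{1/(m+1)}}{36DJ}\ge\frac{\Psi(R)}{36DJ},
\]
where the last step uses $(m+1)\ln D+(\ln R)/(m+1)\ge2\sqrt{\ln D\ln R}$.
\end{proof}

The abstraction of Theorem \ref{thm:upper} uses at most $C\Phi(R)=\Psi(R)^{1/\sqrt2+o(1)}$ readings per unit time, and after initialization each reading has a bounded number of bits.

\section{Conclusions}

For Lipschitz networks with at most $D\ge2$ neighbors per agent and bounded initial states, we have determined up to a constant factor the worst-case information needed to keep an agent in a known tube with radius of order $v_{\max}$. Tuning the degree of decentralization in \cite{BD} is nearly optimal among memoryless single rate abstractions. Sampling rates that decrease with the distance lower the constant in the exponent from $2$ to $\sqrt2$, and no tube abstraction lowers it further.

The lower bound uses the tube between sampling instants, so it does not apply to models that constrain only the endpoints of their transitions. The hard network depends on $R$ and on the horizon, and its couplings are only Lipschitz. The optimal cost under uniform bounds on higher derivatives of the couplings remains open.

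\section{Appendix}

\subsection{Proof of Lemma \ref{lem:lip}}
Consider a multiplexer of level $k$ and a child $P'$, and let $\gamma:=(A_k/A_{k-1})g_{k,P'}^\phi$. For $k\le0$ we have $A_k=A_{k-1}=1$ and $h_k\ge1$, so $|\gamma|\le2\Gamma$ and $A_{k-1}|\gamma'|\le2\Gamma$. For $k\ge1$ we have
\[
|\gamma|\le h_k(1+\Gamma/h_k)\le2\Gamma,\qquad
A_{k-1}|\gamma'|\le\frac{2\Gamma A_k}{h_k^2}=2\Gamma D^{k(3-k)/2}\le2\Gamma D.
\]
For the maximum norm, $\mu$ is $1$-Lipschitz, and $\min\{\xi_{P'}-\mu,A_{k-1}\}$ is $2$-Lipschitz with values in $[0,A_{k-1}]$. The product of this minimum with $\gamma(\mu)$ is thus Lipschitz with constant $2\Gamma D+4\Gamma\le4\Gamma D$. Summing over the $D$ children and adding $\mu$ gives the constant $G$.

For a repeater, $g_{k,P}^\psi$ and its derivative are bounded by $2\Gamma$ because $h_k\ge1$, while $Q(\xi-\theta)$ is $4$-Lipschitz with values in $[0,1]$. This gives the constant $1+10\Gamma\le G$. For a latch the constant is at most $5\le G$. \qed

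\end{document}
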